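# Limits of on-line quantization in nonlinear filtering

Claude

*Autonomous unpublished manuscript*

The on-line quantization filter of Feuer and Goodwin combines $N$ state points with $N_w$ noise points in $\mathbb R^d$. Its known error bound for bounded Lipschitz functions has order $N^{-1/d}+N_w^{-1/d}$. We study how far this can be improved over a fixed horizon, for bi-Lipschitz dynamics with Lipschitz derivative and stationary state quantizers of optimal order. If the noise and the initial state are quantized by mean-square optimal scalar grids (their products when $d\ge2$) and $N\le N_w$, the worst-case error has order $N^{-2/d}+N_w^{-4/(3d)}$, up to a logarithmic factor near $N_w=N^{3/2}$. The lower bound comes from a resonance between the two grids at the first step. For $d\ge2$ and $N=N_w$, a stratified random noise grid attains the order $(NN_w)^{-1/d}$ up to logarithms, which no approximation with that many atoms can improve.

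## 1. Introduction

A numerical filter replaces the conditional law of the state by finitely many weighted points. We ask how much accuracy a given number of points can buy in the model

$$X_k=F(X_{k-1})+W_k,\qquad Y_k=G(X_k)+V_k. \tag{1}$$

Here $X_0\sim\mathcal N(0,Q_0)$, $W_k\sim\gamma=\mathcal N(0,I_d)$ and $V_k\sim\mathcal N(0,R)$ are independent, and $Q_0,R$ are positive definite. We work in coordinates in which the process noise is standard. The data $y_1,\dots,y_t$ are fixed, and $\Pi_t$ is the conditional law of $X_t$.

Feuer and Goodwin [1] quantize the posterior on-line to $N$ points and the process noise off-line to $N_w$ points. Their output $\widetilde\Pi_t$ lives on all $B=NN_w$ combinations of these points. Put

$$n=N^{1/d},\qquad m=N_w^{1/d},\qquad e_t=\|\widetilde\Pi_t-\Pi_t\|,$$

where $\|\sigma\|=\sup\{|\sigma f|:\|f\|_\infty\le1,\ [f]_{Lip}\le1\}$. Theorem 3.2 of [1] bounds the error by a linear combination of distortions, which gives the order $1/n+1/m$. Counting atoms shows only that $e_t\ge c/(nm)$.

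We locate the truth between these orders when $F$ is bi-Lipschitz with Lipschitz derivative, $G$ is Lipschitz, and the state quantizers are stationary and of optimal order (Assumptions 1 and 2 below).

**(i)** With the mean-square optimal (Lloyd–Max) noise grid in each coordinate, for every fixed $t$,

$$e_t\le C\Big(n^{-2}+m^{-4/3}+\frac{\sqrt{\log m}}{m\sqrt n}\Big). \tag{2}$$

The last term matters only when $m$ is within logarithmic factors of $n^{3/2}$.

**(ii)** If $X_0$ is also standard normal and quantized in this way, and $G$ is bounded, then for all $n,m$ there is an admissible $F$ with

$$e_1\ge c\big(\min(n,m)^{-2}+\max(n,m)^{-4/3}\big)\ge cB^{-4/(5d)}. \tag{3}$$

**(iii)** For $d\ge2$ and $N=N_w$, a stratified random noise grid gives $e_t\le CB^{-1/d}\log^2B$ with probability tending to one.

For $d=1$, statements (i) and (ii) describe the algorithm of [1] with mean-square optimal quantizers throughout.

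Earlier analyses charge each quantization separately. The off-line filter has first order bounds [2, 3], and Sellami [4] improves that filter by using stationarity and gradient corrections. For recursive quantization without observations, [5] gives second order bounds for smooth test functions and exact noise, and [6] gives strong error bounds with quantized noise. Second order cubature bounds for certain nonsmooth functions are in [7]. None of these arguments passes first order uniformly over Lipschitz functions, where a single quantization has exactly first order error. Our gain comes from adding two grids, and our lower bound from their interaction. Stratified descendants are used in particle filtering in [8], where the mean-square error for a fixed test function is studied.

We borrow the stationarity argument from [4, 5] and the Fourier smoothing method from work such as Bobkov and Ledoux [9]. We also use the classical exponential sum tests [10] and the majorant principle [11, Ch. 7].

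## 2. Quantization of the state and of the noise

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. In this section constants depend only on $d$. For a measure $\sigma$ let $M_\sigma(\zeta)=\int e^{\zeta\cdot x}\,d\sigma$.

### 2.1. *On-line quantization*

Let $g_k(x)$ be the likelihood of $y_k$ given $X_k=x$, let $\nu$ be the law of the quantized noise, and let $F_\#$ denote the image under $F$. The exact and approximate recursions are

$$\eta_k=(F_\#\Pi_{k-1})*\gamma,\qquad \Pi_k=g_k\eta_k/\eta_k(g_k),$$

$$\widetilde\eta_k=(F_\#\widehat\Pi_{k-1})*\nu,\qquad \widetilde\Pi_k=g_k\widetilde\eta_k/\widetilde\eta_k(g_k).$$

Here $\widetilde\Pi_0=\Pi_0$, and $\widehat\Pi_k$ is the law of a quantization $\widehat X_k$ of $\widetilde X_k\sim\widetilde\Pi_k$ with at most $N$ values. These are equations (24)–(29) of [1].

### 2.2. *The Lloyd–Max grid*

Let $\varphi$ be the standard normal density. Let $\nu=\sum p_s\delta_{w_s}$ be the law of the mean-square optimal $m$-point quantization $\widehat W$ of $W\sim\mathcal N(0,1)$. Its cell boundaries are midpoints, its points are centroids, and $\mathbb E(W-\widehat W)^2\lesssim m^{-2}$ (see [12]). In dimension $d$, "Lloyd–Max grid" means the $d$-fold product. Throughout this subsection $d=1$ and $m$ is large.

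Number the points increasingly, with $w_0\le0<w_1$, and put

$$h_s=w_{s+1}-w_s,\quad h=h_0,\quad L=\sqrt{3\log m},\quad U(x)=\int_0^xe^{-\min(u^2,4)/6}\,du.$$

The leading asymptotics of the cells on compact sets are known (see [7, Theorem 1.11]). We need second differences as well.

**Lemma 2.1:** *We have $h\asymp1/m$. For $|w_s|\le L$ there are $c_s\asymp1$ such that*

$$h_s\asymp he^{w_s^2/6},\qquad h_s-h_{s-1}=c_sw_sh_s^2, \tag{4}$$

$$p_s=h\varphi(w_s)e^{w_s^2/6}\big(1+O((1+|w_s|)h_s)\big), \tag{5}$$

*and the error term in (5) tends to zero uniformly. For $|w_s|\le2$,*

$$U(w_s)=U(w_0)+sh+O(h^2). \tag{6}$$

**Proof:** An interval of length $\lambda\le1$ in $[-L-2,L+2]$ without grid points contributes at least $\varphi(L+2)\lambda^3/12$ to the distortion. Since $\varphi(L+2)=m^{-3/2-o(1)}$, such intervals have length at most $m^{-1/7}$. Hence $\tau_s=(1+|w_s|)(h_{s-1}+h_s)$ tends to zero uniformly for $|w_s|\le L$.

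Write $w=w_s$, $a=h_s/2$ and $a'=h_{s-1}/2$. The centroid condition reads

$$2\log(a/a')=H(-wa',a'^2)-H(wa,a^2),\qquad H(x,y)=\log\int_0^12ve^{-xv-yv^2/2}\,dv.$$

The function $H$ is smooth and $\partial_xH(0,0)=-2/3$. The right side is $O(\tau_s)$, so $a-a'=O(\tau_sa)$. The segment joining the two arguments of $H$ therefore has length $O(\tau_s)$ and midpoint $O(\tau_s^2)$. Integrating $\nabla H$ along it gives

$$2\log(a/a')=\big(\tfrac23+O(\tau_s^2)\big)w(a+a')+O(|a^2-a'^2|).$$

The last term is $O(\tau_s^2|\log(a/a')|)$. Absorbing it, we obtain

$$\log(h_s/h_{s-1})=\big(\tfrac16+O(\tau_s^2)\big)(w_sw_{s+1}-w_{s-1}w_s).$$

This gives the second relation in (4), and shows that the gaps increase away from the origin. On each side of the origin the terms have one sign, and they telescope to

$$h_s=h\exp\big(w_sw_{s+1}/6+O((1+w_s^2)^2h_s^2)\big). \tag{7}$$

In particular $h_s=he^{w_s^2/6}(1+O(\tau_s))$. Since $p_s=\varphi(w_s)h_s(1+O(\tau_s))$, both (4) and (5) follow.

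The interval $[-1,1]$ contains $\asymp1/h$ points and contributes $\asymp h^2$ to the distortion. Thus $h\asymp1/m$. Finally, on $[-2,2]$ the midpoint rule and (7) give $U(w_{s+1})-U(w_s)=h+O(h^3)$. Summing proves (6). $\square$

Jensen's inequality in each cell also gives

$$\sum_sp_se^{w_s^2/3+2|w_s|}\lesssim1,\qquad \mathbb E\big[e^{|W|}+e^{|\widehat W|};\,|\widehat W|>L\big]\lesssim m^{-4/3}. \tag{8}$$

For the second bound, note that the cells involved lie in $\{|w|>L-1\}$.

We recall two tests for a sum $\sum e^{i\vartheta_s}$ over consecutive indices, with monotone differences $d_s=\vartheta_{s+1}-\vartheta_s$ (see [10, Ch. 2]).

* *Kusmin–Landau.* If all $d_s$ lie in one interval $[2\pi j+\lambda,\,2\pi(j+1)-\lambda]$, the sum is $O(1/\lambda)$.
* *Van der Corput.* If $d_s-d_{s-1}\ge\lambda$ and the $d_s$ span a range of length $D$, the sum is $O((1+D)(1+\lambda^{-1/2}))$.

The second follows from the first by estimating trivially the terms with $d_s$ within $\sqrt\lambda$ of $2\pi\mathbb Z$.

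Let $\delta=\delta(\xi)$ be the distance from $\xi$ to $(2\pi/h)\mathbb Z$. Define

$$\beta(\xi)=\mathbf 1_{\{|\xi|>\pi/h\}}\min\{|\xi|^{-1/3},(|\xi|\delta)^{-1/4}\},\qquad b(\xi)=\max_{|\theta|\le1}|M_{\nu-\gamma}(\theta+i\xi)|.$$

**Lemma 2.2:** *For $|\xi|\le m^2$,*

$$b(\xi)\lesssim\min\Big\{\frac{1+|\xi|}{m^{4/3}},\frac{(1+|\xi|)^{1/2}}m\Big\}+\beta(\xi). \tag{9}$$

**Proof:** We may take $\xi\ge0$. If $\xi\le m^{2/3}$, expand $e^{(\theta+i\xi)W}$ about $\widehat W$ in the cells with $|w_s|\le L$. The linear terms vanish by the centroid condition. By (4) and (8), $b(\xi)\lesssim(1+\xi)^2m^{-2}+m^{-4/3}$, which implies (9).

Now let $m^{2/3}\le\xi\le m^2$. Then $M_\gamma(\theta+i\xi)=O(e^{-\xi^2/2})$, while (5) and (8) give

$$M_\nu(\theta+i\xi)=h\sum_{|w_s|\le L}A(w_s)e^{i\xi w_s}+O(h),\qquad A(w)=\frac{e^{\theta w-w^2/3}}{\sqrt{2\pi}}.$$

We treat the positive points. The others are treated by reflection, and a point at zero contributes $O(h)$. Put $S(I)=h\sum_{w_s\in I}e^{i\xi w_s}$. Partial summation gives

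$$h\sum_{u<w_s\le L}A(w_s)e^{i\xi w_s}=-\int_u^\infty A'(v)\,S\big((u,\min(v,L)]\big)\,dv. \tag{10}$$

As $\int|A'(v)|e^{v^2/6}dv\lesssim1$, it suffices to prove, for $v\le L$,

$$|S((0,v])|\lesssim\beta(\xi)+\xi^{1/2}he^{v^2/6}. \tag{11}$$

Here $d_s=\xi h_s$. On a subinterval of $[u,2u]$ with $u\le1$, (4) permits van der Corput's test with $\lambda\asymp\xi uh^2$ and $D\lesssim\xi hu^2$. Since $h\lesssim\xi^{-1/2}$, it gives $|S|\lesssim(\xi u)^{-1/2}+\xi^{1/2}hu^{3/2}$. On a subinterval of $[1,v]$ we take $\lambda\asymp\xi h^2$ and $D\lesssim\xi he^{v^2/6}$. Summing dyadically,

$$|S(I)|\lesssim(\xi u)^{-1/2}+\xi^{1/2}he^{v^2/6}\quad\text{for intervals }I\subset[u,v],\ 0<u\le1. \tag{12}$$

Summing (4) also gives

$$0\le h_s-h\lesssim hw_{s+1}^2\qquad(0<w_s\le1). \tag{13}$$

*Case $\xi>\pi/h$.* Take $u=\xi^{-1/3}$, estimate the sum on $(0,u]$ trivially, and use (12) beyond $u$. This proves (11) if $\delta\le\xi^{1/3}$.

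If $\delta>\xi^{1/3}$, take $u=c(\delta/\xi)^{1/2}$ with $c$ small. By (13), the differences on $(0,u]$ are within $\delta h/2$ of $\xi h$, whose distance from $2\pi\mathbb Z$ is $\delta h$. Kusmin–Landau bounds that part of $S$ by $O(1/\delta)$. Since $1/\delta\le(\xi\delta)^{-1/4}\asymp(\xi u)^{-1/2}$, (12) again gives (11).

*Case $\xi\le\pi/h$.* By Kusmin–Landau, the initial stretch on which $\xi h_s\le3\pi/2$ contributes $O(1/\xi)=O(\xi^{1/2}h)$. Any remaining points have $h_s>3h/2$, so $w_s\gtrsim1$ by (13). If there are such points, then $\xi he^{v^2/6}\gtrsim1$, and (12) bounds their contribution by $O(\xi^{1/2}he^{v^2/6})$. $\square$

### 2.3. *A stratified grid*

Cut each coordinate axis at $\log(s/(m-s))$, $1\le s<m$. This gives $m^d$ product cells. In each bounded cell $C$ draw $w_C$ from $\gamma(\cdot\,|C)$, independently. In each unbounded cell take the centroid. Set $\nu=\sum_C\gamma(C)\delta_{w_C}$.

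This grid is drawn once, off-line, and used at every step. Its cells need not be the Voronoi cells of its points.

**Lemma 2.3:** *Every realization satisfies $\int e^{2|w|_1}d\nu\lesssim1$. With probability tending to one as $m\to\infty$,*

$$|M_{\nu-\gamma}(\theta+i\xi)|\lesssim\frac{\sqrt{\log m}}{m^{d/2}}\min\Big\{1,\frac{1+|\xi|}m\Big\} \tag{14}$$

*for all $\theta\in\{-1,1\}^d$ and $\xi\in[-m^2,m^2]^d$.*

**Proof:** The $s$-th bounded interval has length at most $1/s+1/(m-s-1)$. So a bounded cell containing $w$ has diameter $\lesssim\min(1,e^{|w|}/m)$. This, with Jensen's inequality in the unbounded cells, gives the moment bound.

The unbounded cells lie in $\{|w|\ge\log(m-1)\}$, so they contribute less than any negative power of $m$ to (14).

For a bounded cell, $\gamma(C)e^{(\theta+i\xi)\cdot w_C}$ has mean $\int_Ce^{(\theta+i\xi)\cdot w}d\gamma$. Its range has diameter $\lesssim m^{-d}\min\{1,(1+|\xi|)/m\}$, because the Gaussian density absorbs all factors $e^{c|w|}$. Hoeffding's inequality gives (14) at each fixed $\xi$ with failure probability $O(m^{-K})$, where $K$ is as large as we wish if the constant is large.

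Take a union bound over $\theta$ and a net of mesh $m^{-d-1}$. The gradient in $\xi$ is $O(1)$, so the bound extends to all $\xi$. $\square$

## 3. Error analysis

**Assumption 1:** The function $G$ is Lipschitz. The function $F$ is differentiable, with $|F(0)|\le\Lambda$, $[DF]_{Lip}\le\Lambda$ and

$$\Lambda^{-1}|x-x'|\le|F(x)-F(x')|\le\Lambda|x-x'|.$$

**Assumption 2:** The state quantizers are stationary and of optimal order:

$$\mathbb E[\widetilde X_k|\widehat X_k]=\widehat X_k,\qquad \mathbb E|\widetilde X_k-\widehat X_k|^2\le\Lambda n^{-2}\big(\mathbb E|\widetilde X_k|^4\big)^{1/2}.$$

**Remark 1:** For $\Lambda$ large enough in terms of $d$, mean-square optimal quantizers satisfy Assumption 2. The inequality is Pierce's lemma [6, Theorem 1.1]. The Lloyd–Max grid for $X_0\sim\mathcal N(0,I_d)$ satisfies it too.

From now on constants may depend on $d,t,\Lambda,Q_0,R,G$ and the data, but not on $n$, $m$ or the particular $F$.

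### 3.1. *Upper bounds*

Let $\nu$ be either noise grid and $\sigma=\nu-\gamma$. In both cases $\int e^{|w|_1}d\nu\lesssim1$. For $\ell\ge1$, tile $\mathbb R^d$ by the cubes $Q=\ell j+[0,\ell)^d$, $j\in\mathbb Z^d$, and put

$$\varepsilon(\ell)=\inf_{T\ge1}\Big\{\frac1T+\max_{\theta\in\{-1,1\}^d}\Big(\sum_Q\ \sup_{\xi\in Q\cap[-T,T]^d}\frac{|M_\sigma(\theta+i\xi)|^2}{1+|\xi|^2}\Big)^{1/2}\Big\}. \tag{15}$$

We shall use the Fejér probability density $J_r$, for which

$$J_r(\omega)=\frac{1-\cos r\omega}{\pi r\omega^2},\qquad\int e^{i\omega x}J_r(\omega)\,d\omega=(1-|x|/r)_+. \tag{16}$$

**Lemma 3.1:** *Let $\mu$ be a positive measure of mass $\alpha$ with*

$$\mu(x+[-1/\ell,1/\ell]^d)\lesssim\ell^{-d}e^{-3|x|_1}\quad\text{for all }x. \tag{17}$$

*Then $\|\mu*\sigma\|\lesssim\alpha^{1/2}\varepsilon(\ell)$.*

**Proof:** Let $\|f\|_\infty,[f]_{Lip}\le1$. Put $\psi=f/\sum_\theta e^{\theta\cdot x}$, $\mu_\theta=e^{\theta\cdot x}\mu$ and $\sigma_\theta=e^{\theta\cdot x}\sigma$. Then

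$$(\mu*\sigma)f=\sum_\theta(\mu_\theta*\sigma_\theta)\psi.$$

We have $|\psi|+|\nabla\psi|\lesssim e^{-|x|_1}$, so $\psi$ has bounded Lipschitz and $H^1$ norms. By (17), $\int e^{2|x|_1}d\mu\lesssim1$. By Cauchy–Schwarz, $\mu_\theta$ therefore has mass $\lesssim\alpha^{1/2}$.

Convolve $\psi$ with $T^d\chi(Tx)$, where $\chi$ is a fixed Schwartz function of integral one with Fourier transform supported in $[-1,1]^d$. This changes $\psi$ uniformly by $O(1/T)$, and the integral by $O(\alpha^{1/2}/T)$. By Fourier inversion and Cauchy–Schwarz, the square of the remaining integral is at most a constant times

$$\int_{[-T,T]^d}|M_\mu(\theta+i\xi)|^2\,\frac{|M_\sigma(\theta+i\xi)|^2}{1+|\xi|^2}\,d\xi.$$

The indicator of each cube $Q$ is bounded by a translate of $C\ell^d\prod_jJ_{1/\ell}(\xi_j)$. Hence (16) and (17) give

$$\int_Q|M_\mu(\theta+i\xi)|^2d\xi\lesssim\ell^d\iint_{|x-x'|_\infty\le1/\ell}d\mu_\theta(x)\,d\mu_\theta(x')\lesssim\alpha.$$

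Summing over $Q$ completes the proof. $\square$

The on-line grids are not known explicitly and need not satisfy (17). We split them into pieces that do.

**Lemma 3.2:** *Under Assumptions 1 and 2,*

$$e_t\lesssim n^{-2}+\sum_\ell\frac\ell n\,\varepsilon(\ell)+\Big(\sum_\ell\ell^{1/2}\varepsilon(\ell)\Big)^2, \tag{18}$$

*where $\ell$ runs over those of $n,n/2,n/4,\dots$ that are at least one.*

**Proof:** Each $g_k$ is positive, bounded and Lipschitz. If a predictor has bounded fourth moment, half its mass lies in a fixed ball, so its integral of $g_k$ is bounded below. Stationary quantization does not increase fourth moments. By induction, all exact and approximate laws up to time $t$ have bounded fourth moments, and all normalizers are bounded below. Therefore

$$e_k\lesssim\|\widetilde\eta_k-\eta_k\|,\qquad\mathbb E|\widetilde X_k-\widehat X_k|^2\lesssim n^{-2}.$$

Also, $\Pi_k$ and $F_\#\Pi_k$ have densities that are $O_c(e^{-c|x|})$ for every $c$. Indeed, this property holds for $\Pi_0$ and is preserved by $F_\#$, by convolution with $\gamma$ and by reweighting.

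Put $\mu=F_\#\widehat\Pi_{k-1}$ and $\rho=F_\#\Pi_{k-1}$, so that

$$\widetilde\eta_k-\eta_k=(\mu-\rho)*\gamma+\mu*\sigma.$$

For a test function $f$, the function $(f*\gamma)\circ F$ is bounded and has a bounded Lipschitz gradient. Taylor's formula and stationarity show that its integrals under $\widehat\Pi_{k-1}$ and $\widetilde\Pi_{k-1}$ differ by $O(n^{-2})$. Thus $\|(\mu-\rho)*\gamma\|\lesssim n^{-2}+e_{k-1}$.

By Kantorovich duality, we can couple $\widetilde X_{k-1}$ with $X\sim\Pi_{k-1}$ so that $\mathbb E\min(|\widetilde X_{k-1}-X|,2)=e_{k-1}$. Let $Z=F(\widehat X_{k-1})$ and $D=|Z-F(X)|$. Markov's inequality gives

$$\mathbb P(D>r)\lesssim(nr)^{-2}+e_{k-1}/r\qquad(0<r\le1).$$

Let $\mu_\ell$ be the law of $Z$ restricted to $\{1/(2\ell)<D\le1/\ell\}$, except that for $\ell=n$ we use $\{D\le1/n\}$. Its mass is $\lesssim(\ell/n)^2+\ell e_{k-1}$. It satisfies (17), since

$$\mu_\ell(x+[-1/\ell,1/\ell]^d)\le\rho(x+[-2/\ell,2/\ell]^d).$$

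The rest of $\mu$ has mass at most $\mathbb P(D>1/2)\lesssim n^{-2}+e_{k-1}$. Lemma 3.1 now yields

$$e_k\lesssim e_{k-1}+n^{-2}+\sum_\ell\frac\ell n\varepsilon(\ell)+e_{k-1}^{1/2}\sum_\ell\ell^{1/2}\varepsilon(\ell).$$

Apply $ab\le a^2+b^2$ to the last term and iterate from $e_0=0$. $\square$

**Theorem 3.3:** *Let Assumptions 1 and 2 hold, and let $m\ge2$ be an integer.*

*(a) With the Lloyd–Max noise grid, (2) holds for all $N$.*

*(b) With a stratified grid satisfying (14), and $n\le m$,*

$$e_t\lesssim n^{-2}+\frac{\sqrt{\log m}}{m\sqrt n}\quad(d=1),\qquad e_t\lesssim n^{-2}+\frac{\log^2m}{nm}\quad(d\ge2).$$

**Proof:** Since $e_t\le2$, we may take $m$ large. Lemma 3.2 uses $n$ only through Assumption 2, which remains true when $n$ is lowered. So in (a) we may also assume $n\le m$.

(a) Let $1\le\ell\le m$ and $T=m\sqrt\ell$. We first work in one dimension. Sums below run over the tiling intervals $I$, cut to $[-T,T]$. For a nonnegative unimodal function $q$,

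$$\sum_I\sup_Iq\lesssim\sup q+\ell^{-1}\int q.$$

On the period centred at $\pm2\pi j/h$, the function $\beta^2$ is dominated by a unimodal function with maximum $O((jm)^{-2/3})$ and integral $O(j^{-1/2})$. Only $1\le j\lesssim\sqrt\ell$ occur. Hence Lemma 2.2 gives

$$\sum_I\sup_Ib^2\lesssim\frac{T^2}{\ell m^2}+\sum_{j\lesssim\sqrt\ell}\Big((jm)^{-2/3}+\frac1{\ell\sqrt j}\Big)\lesssim1. \tag{19}$$

The same bound holds for $|M_\gamma|^2$, and therefore for $|M_\nu|^2$.

After division by $1+\xi^2$, the square of the first term in (9) is $\lesssim\min\{m^{-8/3},m^{-2}(1+|\xi|)^{-1}\}$. The $j$-th piece of $\beta^2$ gains a factor $(jm)^{-2}$. Thus

$$\sum_I\sup_I\frac{b(\xi)^2}{1+\xi^2}\lesssim m^{-8/3}+\frac{\log m}{\ell m^2}. \tag{20}$$

In dimension $d$, telescope the difference of the two product transforms. Each of the $d$ terms has one factor bounded by $b$, and its other factors are scalar transforms $M_\nu$ or $M_\gamma$. Use (20) in the first coordinate just described and (19) in the others. This gives

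$$\varepsilon(\ell)\lesssim m^{-4/3}+\frac{\sqrt{\log m}}{m\sqrt\ell}.$$

The first sum in (18) is at most a constant times this bound at $\ell=n$. The squared sum is $\lesssim nm^{-8/3}+m^{-2}\log^3m\lesssim m^{-4/3}$. This proves (2).

(b) Take $T=\ell m\le m^2$. By (14) and $\ell\le m$, the sum in (15) is at most a constant times

$$\frac{\log m}{(\ell m)^d}\int_{[-2T,2T]^d}\frac{d\xi}{(m+|\xi|)^2}.$$

The integral is $O(1/m)$ for $d=1$, $O(\log m)$ for $d=2$, and $O(T^{d-2})$ for $d\ge3$. So $\varepsilon(\ell)\lesssim\sqrt{\log m}/(m\sqrt\ell)$ for $d=1$, and $\varepsilon(\ell)\lesssim(\log m)/(\ell m)$ for $d\ge2$. Substitute in (18), whose sums have $O(\log m)$ terms. $\square$

### 3.2. *Lower bounds*

Part (a) below is the standard counting bound. Part (b) is our main lower bound.

**Theorem 3.4:** *(a) Under Assumption 1, $e_t\gtrsim1/(nm)$ for $t\ge1$, whatever the quantizers.*

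*(b) Let $Q_0=I_d$, and let $G$ be bounded and Lipschitz. Quantize $X_0$ and $W_1$ by Lloyd–Max grids with $n$ and $m$ points per coordinate. For all integers $n,m\ge1$, (3) holds either for $F(x)=x$ or for*

$$F(x)=a\big(U(x_1),\dots,U(x_d)\big)\quad\text{with some }a\in[1/2,1].$$

*All these maps satisfy Assumption 1 with $\Lambda=4$.*

**Proof:** (a) Take $f=\min(1,\operatorname{dist}(\cdot,\operatorname{supp}\widetilde\Pi_t))$, so that $\widetilde\Pi_tf=0$. The density of $\Pi_t$ is bounded. Hence $B$ balls of radius $cB^{-1/d}$ carry at most half its mass, and $\Pi_tf\gtrsim B^{-1/d}$.

(b) Since $G$ is bounded, $1/g_1$ is bounded and Lipschitz. Reweighting by it undoes the measurement update, so

$$e_1\gtrsim\|\widetilde\eta_1-\eta_1\|. \tag{21}$$

Testing on functions of the first coordinate reduces the problem to $d=1$. Put $k=\min(n,m)$ and $K=\max(n,m)$.

*Step 1: the bound $k^{-2}$.* Take $F(x)=x$. Let $Z=X_0+W_1$, $\widehat Z=\widehat X_0+\widehat W_1$ and $\Delta=Z-\widehat Z$. Then $\mathbb E[\Delta|\widehat Z]=0$ and $\mathbb E\Delta^2\lesssim k^{-2}$.

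Condition on the variable with the larger grid. The event $|\Delta|\le1/(4k)$ confines the other variable to $k$ intervals of length $1/(2k)$, so it has probability at most $1/4$. Each of $|Z|>4$ and $|\widehat Z|>4$ has probability at most $1/8$, by Chebyshev's inequality.

Let $f$ be even and $C^1$, with $f(0)=0$, with $f''=1$ on $[-4,4]$, $f''=-\kappa$ for $4<|x|<4+4/\kappa$, and $f''=0$ beyond. Then $f$ is bounded and Lipschitz, and Taylor's formula gives

$$\mathbb Ef(Z)-\mathbb Ef(\widehat Z)\ge\frac1{64k^2}-\frac\kappa2\,\mathbb E\Delta^2.$$

A small absolute $\kappa$ gives $e_1\gtrsim k^{-2}$.

This proves the first inequality in (3) if $k$ is bounded or $K>k^{3/2}$. It remains to obtain $e_1\gtrsim K^{-4/3}$ when $k$ is large and $K\le k^{3/2}$.

*Step 2: a large Fourier coefficient of the noise.* Let $h$ and $h'$ be the central gaps of the noise grid and the initial grid. Let $\xi_*$ be the least multiple of $2\pi/h$ that is at least $8\pi/h'$. Then $\xi_*\asymp K$ and

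$$\xi_*(h^2+h'^2)\lesssim k^{-1/2}. \tag{22}$$

Put $r=c\xi_*^{-1/3}$. Since $U(w)=w+O(|w|^3)$, (6) and (22) show that for $|w_s|\le r$,

$$\xi_*w_s\equiv\xi_*U(w_0)+O(k^{-1/2}+c^3)\pmod{2\pi}.$$

For small fixed $c$, these phases are within $\pi/3$ of a common value. Also $p_s\asymp h$ and $r/h\gtrsim k^{1/2}$. Therefore (16) gives

$$\Big|\int M_\nu(i\xi_*+i\omega)J_r(\omega)\,d\omega\Big|=\Big|\sum_sp_s(1-|w_s|/r)_+e^{i\xi_*w_s}\Big|\gtrsim r.$$

The region $|\omega|>\xi_*/2$ contributes $O(1/(r\xi_*))=o(r)$. So some $\xi\in[\xi_*/2,3\xi_*/2]$ has $|M_\nu(i\xi)|\gtrsim K^{-1/3}$.

*Step 3: tuning the dynamics.* Since $\xi h'\ge4\pi$, we can choose $a\in[1/2,1]$ with $a\xi h'\in2\pi\mathbb Z$. Take $F=aU$. By (6) for the initial grid, and (22), the phases $\xi F(\widehat X_0)$ agree modulo $2\pi$ up to $o(1)$ on $\{|\widehat X_0|\le2\}$. This event has probability above $0.9$ for large $k$. Hence $|\mathbb Ee^{i\xi F(\widehat X_0)}|\ge1/2$, and

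$$|M_{\widetilde\eta_1}(i\xi)|\gtrsim K^{-1/3},\qquad|M_{\eta_1}(i\xi)|\le e^{-\xi^2/2}.$$

Testing (21) on $\cos(\xi x)/\xi$ and $\sin(\xi x)/\xi$ gives $e_1\gtrsim K^{-4/3}$.

Choosing the worse of the two maps proves the first inequality in (3). The second follows from

$$k^{-2}+K^{-4/3}\ge(k^{-2})^{2/5}(K^{-4/3})^{3/5}=(nm)^{-4/5}.\qquad\square$$

### 3.3. *Discussion*

In the setting of Theorem 3.4(b), with Assumption 2 and $\Lambda$ large, define the worst-case error as the supremum of $\max_{k\le t}e_k$ over all $F$ satisfying Assumption 1. For $n\le m$ it has the exact order $n^{-2}+m^{-4/3}$, except possibly when

$$m(\log m)^{-1/2}<n^{3/2}<m(\log m)^{3/2}.$$

Within this window our two bounds differ by at most a constant times $\sqrt{\log m}$.

This determines how to divide the $B=NN_w$ likelihood evaluations of one step. The count does not include the cost of clustering.

| Grids | Worst-case error, up to constants |
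|---|---|
| Bound of [1], $N=N_w$ | at most $B^{-1/(2d)}$ |
| Lloyd–Max, $N=N_w$ | exactly $B^{-2/(3d)}$ |
| Lloyd–Max, $m\asymp n^{3/2}\sqrt{\log n}$ | at most $B^{-4/(5d)}(\log B)^{2/5}$ |
| Lloyd–Max, any division | at least $B^{-4/(5d)}$ |
| Stratified noise satisfying (14), $d\ge2$, $N=N_w$ | at most $B^{-1/d}\log^2B$ |
| Any grids | at least $B^{-1/d}$ |

**Remark 2:** Some condition on $F$ beyond Lipschitz continuity is needed for each of the two gains. If $F=0$, the output has $N_w$ atoms, and counting gives $e_t\gtrsim1/m$.

Next let $\Gamma_0$ be the initial grid and $G$ be bounded. Compare the identity with the bi-Lipschitz map that adds $\frac12\min(1,\operatorname{dist}(x,\Gamma_0))$ to the first coordinate. Both give the same output at time one. The shift is $\gtrsim1/n$ with probability at least $1/2$, so their exact predictors differ by $\gtrsim1/n$ on $\tanh x_1$. By (21), one of them has $e_1\gtrsim1/n$. Thus the order in [1] is sharp under the hypotheses made there.

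## 4. Example

In Theorem 3.4 the gain $a$ depends on the grid sizes. For equal sizes a single model suffices. Let $d=1$, $Q_0=1$ and

$$X_k=U(X_{k-1})+W_k,\qquad Y_k=\tanh X_k+V_k.$$

Use mean-square optimal quantizers with $N=N_w$, and put $\xi=2\pi/h$.

By (6), the dynamics send the central part of the initial grid onto a lattice of spacing $h$, up to $O(h^2)$. As in Step 3, $|\mathbb Ee^{i\xi U(\widehat X_0)}|\ge1/2$ for large $N$.

The noise grid has the same spacing near the origin and departs from it only cubically. Fix $D$, and use $U(w)=w-w^3/18+O(|w|^5)$. For $|w_s|\le Dh^{1/3}$, (6) gives

$$\xi w_s\equiv\xi U(w_0)+\frac{\pi w_s^3}{9h}+o(1)\pmod{2\pi}.$$

By (4) and (5), these terms of $M_\nu(i\xi)$ form a Riemann sum in $v=w/h^{1/3}$. By (10) and (12), the other terms contribute $O(D^{-1/2}h^{1/3}+h^{1/2})$. Letting $N\to\infty$ and then $D\to\infty$,

$$h^{-1/3}|M_\nu(i\xi)|\to\frac1{\sqrt{2\pi}}\Big|\int_{-\infty}^\infty e^{i\pi v^3/9}dv\Big|=\sqrt{2\pi}\,(3/\pi)^{1/3}\mathrm{Ai}(0)\approx0.876,$$

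where Ai is the Airy function.

The computed predictor therefore has a spurious oscillation of wavelength $h\asymp1/N$ and amplitude of order $N^{-1/3}$. By (21) and Theorem 3.3(a),

$$e_1\asymp N^{-4/3}.$$

Replacing the optimal noise grid by a stratified grid of the same size, satisfying (14), gives $e_1\lesssim N^{-3/2}\sqrt{\log N}$. In this model, minimizing the noise distortion makes the filter worse by a power of $N$.

## 5. Conclusion

Under Assumptions 1 and 2, the output of the on-line filter converges faster than the sum of its two quantization errors. With Lloyd–Max grids and $N\le N_w$, the worst-case exponents are $2/d$ for the state and $4/(3d)$ for the noise, and the best budget exponent is reached near $N_w=N^{3/2}$. For $d\ge2$, a stratified noise grid with $N_w=N$ reaches the counting bound up to logarithms.

Our constants depend on the horizon. The resonance lower bound is proved at the first step, with a test function that depends on the grid sizes. We have not determined the rate for optimal non-product noise quantizers when $d\ge2$, or the best rate over all noise grids when $d=1$.

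## References

[1] A. Feuer and G. C. Goodwin, "Online quantization in nonlinear filtering", *Journal of Statistical Computation and Simulation*, manuscript of February 2011.

[2] G. Pagès and H. Pham, "Optimal quantization methods for nonlinear filtering with discrete-time observations", *Bernoulli*, Vol. 11, 2005, pp. 893–932.

[3] G. Pagès and A. Sagna, "Improved error bounds for quantization based numerical schemes for BSDE and nonlinear filtering", arXiv:1510.01048.

[4] A. Sellami, "Quantization based filtering method using first order approximation", *SIAM Journal on Numerical Analysis*, Vol. 47, 2010.

[5] G. Pagès and A. Sagna, "A general weak and strong error analysis of the recursive quantization with an application to jump diffusions", arXiv:1808.09755.

[6] R. El Nmeir and G. Pagès, "Quantization-based approximation of reflected BSDEs with extended upper bounds for recursive quantization", arXiv:2105.07684.

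[7] V. Lemaire, T. Montes and G. Pagès, "New weak error bounds and expansions for optimal quantization", arXiv:1903.10330.

[8] Y. Li, W. Wang, K. Deng and J. S. Liu, "Stratification and optimal resampling for sequential Monte Carlo", arXiv:2004.01975.

[9] S. Bobkov and M. Ledoux, "A simple Fourier analytic proof of the AKT optimal matching theorem", arXiv:1909.06193.

[10] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.

[11] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*, American Mathematical Society, 1994.

[12] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics 1730, Springer, 2000.
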